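# Worst-Case Error of Stochastic Wasserstein Gradient Flows under Geodesically Convex Constraints, with an Application to Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly convex objectives and convex support constraints, stochastic projected Wasserstein gradient descent has an asymptotic mean-square error proportional to its step size. We show that this guarantee does not extend to geodesically convex constraints in dimension at least two. For smooth $\alpha$-strongly convex objectives and unbiased noise of variance $s^2$, we compute the worst-case asymptotic error exactly. It tends to $s^2/(2\alpha^2)$ as the step size tends to zero. We then consider streaming least squares with i.i.d. two-valued measurement noise, one sample per step, and a constant step size. In the worst case over constraints, accuracy $\varepsilon$ requires $\exp(\Omega(\varepsilon^{-4/3}))$ samples. The constraints in these lower bounds depend on the step size. We also give one fixed two-particle problem, with injected gradient noise and a fixed initialization, on which every sequence of step sizes in $(0,1)$ fails.

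## 1. Introduction

Posing online estimation as an optimization problem over probability measures allows prior knowledge to enter as a constraint. One takes a noisy gradient step, projects onto the admissible beliefs, and relies on a small step size to average out the noise. This paper asks for which constraints the averaging actually takes place.

Lanzetti et al. (2023) introduce such a scheme for streaming data. For a strongly geodesically convex objective and a convex support constraint, they prove that step size $\tau$ gives asymptotic mean-square error $O(\tau)$. They also present the ease of adding side information as an advantage over Bayesian filtering. The natural extension is to arbitrary geodesically convex constraints. It matters for uncertainty quantification, since a support constraint alone always makes the optimal belief a Dirac measure (Remark 3.1).

The closest positive results need more than geodesic convexity. Salim et al. (2020) analyze proximal gradient steps under convexity along *generalized* geodesics, and Cherf et al. (2026) prove that this property makes projections nonexpansive. Other guarantees rely on proximal smoothness of a Euclidean constraint (Davis et al., 2020) or on an upper curvature bound (Wang et al., 2023).

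On the negative side, Adve and Mészáros (2020) observe that projections onto a geodesic of two-point measures can be non-unique; see also Matsuda and Wong (2026). Euclidean examples show that stationarity residuals need not vanish without mini-batches (Gao et al., 2024; Zheng and Lamperski, 2025). These examples do not keep the iterates away from the minimizer of a strongly convex problem as the step size vanishes. To our knowledge, whether geodesically convex constraints can do so has not been determined.

We make three contributions. First, we determine the exact worst-case asymptotic error for smooth, strongly convex objectives (Theorem 3.2). In dimension at least two, it is bounded away from zero uniformly in the step size. Second, we show that the constant-step streaming estimator of Lanzetti et al., driven by measurement noise alone, can need stretched-exponentially many samples on a geodesically convex set of Gaussians (Theorem 4.1). In both results, the hard constraint is chosen after the step size. Third, we give a single problem with injected noise and a single initialization on which no step sizes in $(0,1)$ succeed (Theorem 5.1).

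## 2. Background

We collect the notions used below and refer to Ambrosio et al. (2005) for details. All proofs are in the appendix.

**Notation.** We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, $T_\#\mu$ for a pushforward, and $|\cdot|$ for the Euclidean norm. For square-integrable random vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm. The symbols $\mathbb E$ and $\mathbb P$ refer only to the noise of the algorithm.

**Wasserstein distance.** The distance $W_2(\mu,\nu)$ is the minimum of $\|X-Y\|$ over pairs with $X\sim\mu$ and $Y\sim\nu$. Minimizing pairs are called optimal. We denote by $\operatorname{proj}_K[\mu]$ the set of nearest points to $\mu$ in $K\subset\mathcal P_2(\mathbb R^d)$.

**Geodesic convexity.** A set $K$ is geodesically convex if any $\mu,\nu\in K$ admit an optimal pair $(X,Y)$ such that the law of $(1-t)X+tY$ lies in $K$ for all $t\in[0,1]$. We call such a pair admissible. In the three sets we construct, geodesics are unique, so each set contains every geodesic between its points.

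A set $K$ is convex along generalized geodesics if, for all $\mu,\nu\in K$ and every base $\pi\in\mathcal P_2(\mathbb R^d)$, there are $X\sim\mu$, $Y\sim\nu$, $Z\sim\pi$ such that $(Z,X)$ and $(Z,Y)$ are optimal and the laws of $(1-t)X+tY$ lie in $K$.

**Wasserstein gradient.** For $X\sim\mu$, we write $J(X)=J(\mu)$ and $\nabla J(X)=\nabla_\mu J(\mu)(X)$, where $\nabla_\mu J(\mu)\in L^2(\mu)$ is the Wasserstein gradient. For $J(\mu)=\int V\,\mathrm d\mu$ with $V$ quadratic, $\nabla J(X)=\nabla V(X)$.

## 3. Stochastic Projected Gradient Descent over Geodesically Convex Sets

To minimize $J$ over $K\subset\mathcal P_2(\mathbb R^d)$, we consider the iteration

$$\mu_{k+1}\in\operatorname{proj}_K\big[(\mathrm{Id}-\tau\xi_k)_\#\mu_k\big],\qquad \xi_k=\nabla_\mu J(\mu_k)+\zeta_k. \tag{1}$$

For a support constraint, this is the scheme of Lanzetti et al. (2023).

**Assumption 3.1 (Constraint).** The set $K$ is closed and geodesically convex, and every measure has a nearest point in $K$. Ties are broken by any measurable rule.

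**Assumption 3.2 (Objective).** There are $0<\alpha\le L$ such that, for all square-integrable $X,Y$ on a common probability space,

$$\tfrac\alpha2\|Y-X\|^2\le J(Y)-J(X)-\langle\nabla J(X),Y-X\rangle\le\tfrac L2\|Y-X\|^2. \tag{2}$$

**Assumption 3.3 (Noise).** Conditionally on the past, $\zeta_k$ has mean zero and $\mathbb E\|\zeta_k\|^2_{L^2(\mu_k)}\le s^2$.

For differentiable functionals, $\alpha$-convexity along all couplings is equivalent to $\alpha$-geodesic convexity (Parker, 2023, Theorem 1.1). Thus (2) only adds smoothness to the usual hypothesis. By (2) at midpoints of admissible pairs, minimizing sequences in $K$ are Cauchy, so there is a unique minimizer $\mu^*$.

*Remark 3.1.* Let $m$ be the mean of $\mu$. With $X\equiv m$, the lower bound in (2) becomes Jensen's inequality $J(\mu)\ge J(\delta_m)+\frac\alpha2\int|\theta-m|^2\,\mathrm d\mu$. Hence $\mu^*$ is a Dirac measure under any convex support constraint. An optimal belief with positive spread requires a different kind of constraint.

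### 3.1 Nonexpansive Projections

We first record the benchmark, which follows from the theorem of Cherf et al. (2026) by the standard argument.

**Proposition 3.1 (Benchmark).** *Let Assumptions 3.1–3.3 hold, let $\tau\in(0,1/L)$, and let $K$ be convex along generalized geodesics. Then*

$$\mathbb E\,W_2(\mu_k,\mu^*)^2\le(1-\alpha\tau)^{2k}W_2(\mu_0,\mu^*)^2+\frac{\tau s^2}{\alpha(2-\alpha\tau)}. \tag{3}$$

This covers convex support constraints. Through quantile functions, it also covers every closed geodesically convex set when $d=1$.

### 3.2 Worst-Case Analysis

For general $K$, the last term of (3) must be replaced by

$$\Phi:=\frac{1-\alpha\tau}{1-L\tau}\cdot\frac{s^2}{\alpha^2(2-\alpha\tau)}.$$

**Theorem 3.2 (Exact worst-case error).** *Let $0<\alpha\le L$ and $\tau\in(0,1/L)$.*

1) *Under Assumptions 3.1–3.3, for every $\mu_0\in K$ and every $k$,*

$$\mathbb E\,W_2(\mu_k,\mu^*)^2\le\frac2\alpha(1-\alpha\tau)^{2k}\big(J(\mu_0)-J(\mu^*)\big)+\Phi.$$

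2) *Let $d\ge2$, $s>0$, and $\varepsilon>0$. There are a least-squares objective $J$, a geodesic segment $K$ of finitely supported measures, and i.i.d. noise fields $\zeta_k$ with finitely many realizations, which satisfy Assumptions 3.1–3.3 and have the following property. For some $\bar\mu\in K$ with*

$$W_2(\bar\mu,\mu^*)^2\ge\Phi-\varepsilon$$

*and for every $\mu_0\in\mathcal P_2(\mathbb R^d)$, almost surely $\mu_k=\bar\mu$ for all large $k$.*

Thus, for $d\ge2$, the supremum of $\limsup_k\mathbb E\,W_2(\mu_k,\mu^*)^2$ over all problems equals $\Phi$. This is at least $1/(\alpha\tau)$ times the benchmark, and it decreases to $s^2/(2\alpha^2)$ as $\tau\downarrow0$. The failure is caused by the noise: for $s=0$, part 1) gives linear convergence.

Intuitively, $\bar\mu$ is a fine zigzag of particles, and moving toward $\mu^*$ increases its amplitude. The noise sends particles sideways to the positions of their neighbors. The projection, which sees only the measure, reads this as a reversal of the zigzag and undoes the progress of the gradient step.

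**Corollary 3.3 (Long steps).** *If $d\ge2$, $s>0$, and $1/L\le\tau<1/\alpha$, then the worst-case asymptotic error under Assumptions 3.1–3.3 is infinite.*

When $\alpha<L$, this includes the customary choice $\tau=1/L$.

## 4. Sample Complexity with Streaming Data

The noise in Theorem 3.2 varies from particle to particle. Such perturbations are allowed by Lanzetti et al. (2023, Remark 4.1), but their measurement noise is more benign: it translates the whole belief. We now show that it is already enough to destroy the guarantee.

Consider their estimator in the plane, with identity process matrix and no regularizer:

$$y_k=\theta^*+w_k,\qquad J(\mu)=\tfrac12\int|\theta-\theta^*|^2\,\mathrm d\mu(\theta),\qquad\xi_k(\theta)=\theta-y_k. \tag{4}$$

**Assumption 4.1 (Measurement noise).** The $w_k$ are i.i.d. and uniform on $\{(0,1),(0,-1)\}$.

Here $\alpha=L=s=1$. Their second-moment condition $\mathbb E\|\xi\|^2\le\sigma^2+C(J(\mu)-J(\mu^*))$ holds with $C=2$ and $\sigma^2=3$ whenever $J(\mu^*)\le1$.

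**Theorem 4.1 (Trapping by measurement noise).** *Let Assumption 4.1 hold. There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$ and $\tau\in(0,\varepsilon^2]$, with $\theta^*=(3\varepsilon,0)$. There are a set $K$ of nondegenerate Gaussians satisfying Assumption 3.1 and a measure $\mu_0\in K$ with $J(\mu_0)\le1$ such that, for all $n\ge1$,*

$$\mathbb P\big[W_2(\mu_k,\mu^*)\ge\varepsilon\text{ for all }k\le n\big]\ge1-9n\exp(-c\,\varepsilon^{-4/3}).$$

The set $K$ is one fixed set dilated by the factor $\tau$. It is a thin tube in which the first coordinate of the mean controls the spread and the second controls the shape of the covariance. Each sign change of the noise changes the shape. Because the space of Gaussians is curved, each such change loses a little spread, and the loss outweighs the drift toward $\mu^*$.

**Corollary 4.2 (Sample complexity).** *Let Assumption 4.1 hold and let $\varepsilon\in(0,\varepsilon_0]$. Suppose that $\tau\in(0,1)$ and $n\ge1$ guarantee $\mathbb E\,W_2(\mu_n,\mu^*)^2<\varepsilon^2/2$ for all $\theta^*$, all $K$ satisfying Assumption 3.1, and all $\mu_0\in K$ with $J(\mu_0)\le1$. Then*

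$$n>\tfrac1{18}\exp(c\,\varepsilon^{-4/3}).$$

For the constraints of Proposition 3.1, $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples suffice.

*Remark 4.1.* Averaging before projecting repairs the method. With $\tau=1/2$ and batches of $\lceil4/\varepsilon^2\rceil$ samples, we have $\Phi\le\varepsilon^2/6$. Theorem 3.2 then restores the sample complexity $O(\varepsilon^{-2}\log(1/\varepsilon))$ for every $K$ satisfying Assumption 3.1.

## 5. A Two-Particle Example

One might still hope that each fixed problem is solved by small, diminishing, or adaptive steps. The next example rules this out under Assumptions 3.1–3.3.

Let $d=2$ and $J(\mu)=\frac12\int|\theta-(1,-1)|^2\,\mathrm d\mu$. Define

$$\nu_{p,q}=\tfrac12\delta_{(q-p,\;p+3q)}+\tfrac12\delta_{(q-3p,\;-p-q)},\qquad K=\{\nu_{p,q}:q\ge0,\ 2p+q\ge0\},$$

and let $K_0=\{\nu_{p,0}:p>0\}$. The noise is

$$\zeta_k(\theta)=(\eta_k\operatorname{sign}\theta_2,\;0),$$

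where $\operatorname{sign}0=0$ and the $\eta_k$ are i.i.d. and symmetric, with finite variance and $|\eta_k|\ge6$. None of these objects depends on the step size.

**Theorem 5.1 (One problem for all step sizes).** *Assumptions 3.1–3.3 hold with $\alpha=L=1$, the set $K$ is isometric to a convex sector of the Euclidean plane, and $W_2(\mu,\mu^*)^2\ge2/15$ for all $\mu\in K_0$. Moreover:*

1) *If $\mu_0\in K_0$, then $\mu_k\in K_0$ for all $k$, for every realization of the noise and every sequence of step sizes $\tau_k\in(0,1)$.*

2) *If the law of $\eta_k$ has unbounded support, then for every constant $\tau\in(0,1)$ and every $\mu_0\in\mathcal P_2(\mathbb R^2)$, almost surely $\mu_k\in K_0$ for all large $k$.*

Since $\mathbb E\|\xi\|^2\le2J(\mu)+\mathbb E\eta_k^2$, the objective and the noise also satisfy the hypotheses of Lanzetti et al. (2023, Theorem 3.2). Only the constraint has changed.

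Intuitively, the descent path from $K_0$ merges the two particles and then separates them in a new direction. The noise makes them overshoot each other, so they never merge. The exchange of matchings used here is the one behind the non-uniqueness example of Adve and Mészáros (2020).

## 6. Conclusions

The $O(\tau)$ error of stochastic projected Wasserstein gradient descent extends to sets that are convex along generalized geodesics. For $d\ge2$, it does not extend to all geodesically convex sets: for smooth, strongly convex objectives and $\tau<1/L$, the exact worst-case error is $\Phi$. Our lower bounds concern iteration (1) on specially constructed sets, and mini-batching avoids them. For i.i.d. measurement noise alone, we prove a long transient. Whether such noise can produce an asymptotic error that does not vanish with $\tau$, and whether the exponent $4/3$ is optimal, remain open.

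## Appendix A. Proofs

Auxiliary notation is local to each proof.

### A.1 Proof of Proposition 3.1

The projection onto a nonempty closed set that is convex along generalized geodesics is single-valued and $1$-Lipschitz (Cherf et al., 2026, Corollary 3.10, applied to the indicator of $K$). By Theorem 3.2, part 1), with $s=0$, which is proved independently below, $\mu^*$ is a fixed point of the noise-free step.

By (2), the function $\frac12\|X\|^2-\tau J(X)$ is convex and $(1-\alpha\tau)$-smooth. Its gradient $X-\tau\nabla J(X)$ is therefore $(1-\alpha\tau)$-Lipschitz. Coupling $\mu_k$ and $\mu^*$ optimally and using Assumption 3.3 gives

$$\mathbb E\,W_2(\mu_{k+1},\mu^*)^2\le(1-\alpha\tau)^2\,\mathbb E\,W_2(\mu_k,\mu^*)^2+\tau^2s^2.$$

Iterating yields (3). ∎

### A.2 Proof of Theorem 3.2, part 1)

The argument uses the slope estimate for proximal steps (cf. Ambrosio et al., 2005, Lemma 3.1.3). Without noise, it recovers the Euclidean rate of Taylor et al. (2018).

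Let $\Delta_k=J(\mu_k)-J(\mu^*)$. Condition on the past and, before drawing $\zeta_k$, fix an admissible pair $(X,X^*)$ for $(\mu_k,\mu^*)$. Optimality of $\mu^*$ gives $\langle\nabla J(X^*),X-X^*\rangle\ge0$, so (2) yields

$$W_2(\mu_k,\mu^*)^2\le2\Delta_k/\alpha. \tag{5}$$

For a realization of the noise, set $\zeta=\zeta_k(X)$ and $Z=X-\tau(\nabla J(X)+\zeta)$. By gluing, add $X^+\sim\mu_{k+1}$ with $(Z,X^+)$ optimal and $X^\circ\sim\mu^*$ with $(X^+,X^\circ)$ admissible. Define

$$M(Y)=J(X)+\langle\nabla J(X)+\zeta,Y-X\rangle+\frac{\|Y-X\|^2}{2\tau},\qquad\varphi=M-J,$$

and $Q=\nabla\varphi(X^+)=(X^+-Z)/\tau-\nabla J(X^+)$. Up to a constant, $M(Y)=\|Y-Z\|^2/(2\tau)$. Hence $X^+$ minimizes $M$ among all $Y$ whose law lies in $K$.

*Comparison.* Taking $Y=X+\alpha\tau(X^*-X)$ and using (2),

$$M(X^+)-J(\mu^*)\le(1-\alpha\tau)\Delta_k+\alpha\tau\langle\zeta,X^*-X\rangle. \tag{6}$$

*Slope.* Let $D=X^\circ-X^+$. Minimality of $X^+$ along $X^++tD$ gives $\langle X^+-Z,D\rangle\ge0$. By (2),

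$$\Delta_{k+1}\le\langle Q,D\rangle-\frac\alpha2\|D\|^2\le\frac{\|Q\|^2}{2\alpha}. \tag{7}$$

*Model error.* The upper bound in (2) gives, for every $Y$,

$$\varphi(Y)\ge\langle\zeta,Y-X\rangle+\frac{1-L\tau}{2\tau}\|Y-X\|^2\ge-\frac{\tau\|\zeta\|^2}{2(1-L\tau)}.$$

The lower bound gives $\varphi(X^++V)\le\varphi(X^+)+\langle Q,V\rangle+\frac{1-\alpha\tau}{2\tau}\|V\|^2$. Choosing $V=-\tau Q/(1-\alpha\tau)$, we obtain

$$\varphi(X^+)\ge\frac{\tau\|Q\|^2}{2(1-\alpha\tau)}-\frac{\tau\|\zeta\|^2}{2(1-L\tau)}. \tag{8}$$

The left side of (6) equals $\Delta_{k+1}+\varphi(X^+)$. Combining (6)–(8),

$$\frac{\Delta_{k+1}}{1-\alpha\tau}\le(1-\alpha\tau)\Delta_k+\alpha\tau\langle\zeta,X^*-X\rangle+\frac{\tau\|\zeta\|^2}{2(1-L\tau)}.$$

The inner product has mean zero, so

$$\mathbb E\Delta_{k+1}\le(1-\alpha\tau)^2\,\mathbb E\Delta_k+\big(1-(1-\alpha\tau)^2\big)\frac{\alpha\Phi}2.$$

Iterate and apply (5). ∎

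### A.3 Proof of Theorem 3.2, part 2)

Take $d=2$ and $J(\mu)=\frac12\int(L\theta_1^2+\alpha\theta_2^2)\,\mathrm d\mu$. For $d>2$, append zero coordinates to the measures and give these coordinates weight $\alpha$ in $J$.

*The zigzag.* Let $n$ be large, let $\omega$ be uniform on $\{-1,1\}^n$, and set

$$\chi(\omega)=\prod_i\omega_i,\qquad c(\omega)=\sum_ic_i\omega_i.$$

Choose the $c_i$ so that $\sum_ic_i^2=1$, $\sum_i|c_i-n^{-1/2}|\le n^{-3/2}$, and $c$ is injective. Injectivity excludes only finitely many hyperplanes. If $\chi(\omega)\ne\chi(\omega')$, the coordinate sums of $\omega$ and $\omega'$ differ by at least $2$, so

$$|c(\omega)-c(\omega')|\ge h:=2n^{-1/2}(1-1/n). \tag{9}$$

*The constraint.* Fix $P>0$, independent of $n$, with

$$\frac{4P^2(1-\alpha\tau)}{2-\alpha\tau}<\frac{s^2}{1-L\tau}. \tag{10}$$

Set $b=\tau P/(2-\alpha\tau)$ and $\beta=(1-\alpha\tau)b$, so that $b+\beta=\tau P$. Further, set

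$$\rho=\frac{\tau s\sqrt n}2,\qquad R=\frac{(1-2/n)\rho}{1-L\tau},\qquad\eta=\frac P{LR},\qquad T=\frac{P-\alpha b}{\alpha+L\eta^2}.$$

As $n\to\infty$, we have $R\to\infty$, $\eta\to0$, and

$$T\to T_\infty:=\frac{2P(1-\alpha\tau)}{\alpha(2-\alpha\tau)}.$$

In particular, $r_t:=R-\eta t>0$ on $[0,T]$ for large $n$. Let $\nu_t$ be the law of $X_t=(r_tc,(b+t)\chi)$, and let $K=\{\nu_t:0\le t\le T\}$.

We have $X_{t'}=DX_t$ for a positive diagonal matrix $D$. Since $2x^\top y\le x^\top Dx+y^\top D^{-1}y$, with equality only for $y=Dx$, this is the unique optimal coupling. Thus $K$ is a compact geodesic segment and satisfies Assumption 3.1.

The derivative of $J(\nu_t)$ is $(\alpha+L\eta^2)(t-T)$, so $\mu^*=\nu_T$. Put $\bar\mu=\nu_0$. Then $W_2(\bar\mu,\mu^*)^2=(1+\eta^2)T^2\to T_\infty^2$. As $P$ approaches equality in (10), $T_\infty^2$ approaches $\Phi$. Choosing first $P$ and then $n$ gives the required distance.

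*The noise.* The points $X_t(\omega)$ are distinct for distinct $(t,\omega)$. Draw $I$ uniformly from $\{1,\dots,n\}$, and draw $\sigma\in\{-1,0,1\}$ with $\mathbb P[\sigma=1]=\mathbb P[\sigma=-1]=q>0$. Define

$$\zeta(X_0(\omega))=\Big(s\sqrt n\,\big(c_I\omega_I-c(\omega)/n\big),\,0\Big),$$

$$\zeta(X_t(\omega))=\frac\sigma\tau\big(X_t-\tau\nabla J(X_t)-X_0\big)(\omega)\qquad(0<t\le T),$$

and $\zeta=0$ elsewhere. This field has mean zero at every point. Its second moment is at most $s^2\sum_ic_i^2=s^2$ at $X_0(\omega)$, and at most $s^2$ at the other points if $q$ is small. Let the $\zeta_k$ be independent copies of $\zeta$.

We have $\mu_1\in K$, and from $\nu_t$ with $t>0$ the event $\sigma=1$ leads to $\nu_0$. Hence $\nu_0$ is reached almost surely. It remains to show that it is never left.

*Absorption.* Let $\omega^I$ be $\omega$ with coordinate $I$ flipped. The gradient step sends $X_0(\omega)$ to

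$$\big(\rho(c(\omega)-2c_I\omega_I),\,\beta\chi(\omega)\big)=\big(\rho\,c(\omega^I),\,-\beta\chi(\omega^I)\big).$$

For every $I$, the measure to be projected is therefore the law $\pi$ of $(\rho c,-\beta\chi)$.

Any coupling of $\pi$ and $\nu_t$ comes from a pair $(\omega,\omega')$ of uniform vectors. Let $p$ be the probability that their parities differ. Since $\|c\|=1$, the cost of the coupling is

$$(\rho-r_t)^2+\rho r_t\|c(\omega)-c(\omega')\|^2+(\tau P+t)^2-4\beta(b+t)p.$$

Let $A(t)=(\rho-r_t)^2+(\tau P+t)^2$. Taking $\omega'=\omega$ shows that $W_2(\pi,\nu_0)^2\le A(0)$. Since $\rho\ge(1-L\tau)R$, we have $\eta(\rho-R)\ge-\tau P$, and hence $A(t)-A(0)\ge t^2$. By (9), the cost of any coupling of $\pi$ and $\nu_t$ exceeds $A(0)$ by at least

$$(1-p)t^2+p\big[(t-2\beta)^2+\rho r_th^2-4\beta\tau P\big]. \tag{11}$$

As $n\to\infty$, $\rho r_th^2\to\tau^2s^2/(1-L\tau)$ uniformly on $[0,T]$. By (10), this limit exceeds $4\beta\tau P$. For large $n$, expression (11) is thus positive for all $t\in(0,T]$ and $p\in[0,1]$. Therefore $\operatorname{proj}_K[\pi]=\{\nu_0\}$. ∎

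### A.4 Proof of Corollary 3.3

For $L'\in[\alpha,1/\tau)$, an objective satisfying (2) with $L'$ also satisfies it with $L$. Apply Theorem 3.2, part 2), with $L'$, and let $L'\uparrow1/\tau$. ∎

### A.5 Proof of Theorem 4.1

We choose a large constant $A$, then a large constant $G$, and finally a small $\varepsilon_0$. The proof has five parts.

*Coordinates.* We use the description of Gaussians by matrix factors (see Bhatia et al., 2019). Identify $\mathbb R^2$ with $\mathbb C$, and let $g$ be a standard planar Gaussian. The map

$$(m,z_1,z_2)\mapsto m+(z_1g+z_2\bar g)/\sqrt2$$

is a linear isometry from $\mathbb C^3$ into $L^2$. For $x=(m,B,v)\in\mathbb R^2\times\mathbb R\times\mathbb C$ with $B>|v|$, let $\mathcal N_x$ be the law associated with $(m,B,v)$. It is a nondegenerate Gaussian, and $(m,Be^{i\psi},ve^{-i\psi})$ gives the same law for every $\psi$.

The map $\Lambda:w\mapsto(Bw+v\bar w)/\sqrt2$ is the positive square root of the covariance. For two such maps, the singular values of $\Lambda\Lambda'$ sum to $|BB'+\bar vv'|$. The Gaussian distance formula therefore reads

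$$W_2(\mathcal N_x,\mathcal N_{x'})^2=|m-m'|^2+B^2+|v|^2+B'^2+|v'|^2-2|BB'+\bar vv'|. \tag{12}$$

This value is attained by pairing $(m,B,v)$ with

$$(m',B'e^{i\gamma},v'e^{-i\gamma}),\qquad\gamma=\arg(BB'+\bar vv'), \tag{13}$$

and the optimal coupling is unique by Brenier's theorem. In particular,

$$|m-m'|^2+(B-B')^2\le W_2(\mathcal N_x,\mathcal N_{x'})^2\le|x-x'|^2. \tag{14}$$

*The constraint.* Put $a=m_1-B$, $b=m_2-\operatorname{Re}v$, and $u=v-i$. Define

$$H(x)=a^2+b^2+|u|^2+(A/B)^4,\qquad\mathcal D=\{x:B>0,\ H(x)\le1\}.$$

On $\mathcal D$ we have $B\ge A$, $|a|\le1$, $|v|\le2$, and $|m_2|\le2$. The set $\mathcal D$ is closed, and $|x|=W_2(\mathcal N_x,\delta_0)$. Hence $\{\mathcal N_x:x\in\mathcal D\}$ meets closed balls in compact sets, so it is closed and admits projections. We claim that it is geodesically convex for large $A$.

For $x,x'\in\mathcal D$, the angle in (13) is acute and $|\sin\gamma|\le4/(BB'-4)$. For large $A$, it follows that

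$$\max\{B,B'\}(1-\cos\gamma)\le1. \tag{15}$$

The geodesic is given by the straight line $(m(t),z_1(t),z_2(t))$ from $(m,B,v)$ to (13). Write $z_1=B(t)e^{i\psi(t)}$, $z_2=v(t)e^{-i\psi(t)}$, and $\omega=\dot\psi$. By (15), $B(t)$ is within $1$ of $(1-t)B+tB'$. Along the geodesic, therefore, $B(t)\ge A/2$, $|v(t)|\le2$, and $a,b,u$ are bounded by an absolute constant.

On a straight line, $\operatorname{Im}(\bar z\dot z)$ is constant and equals $\operatorname{Im}(\overline{z(0)}z(1))$. By the choice of $\gamma$, these constants agree for $z_1$ and $z_2$. Dropping the argument $t$, this says

$$(B^2+|v|^2)\,\omega=\operatorname{Im}(\bar v\dot v),\qquad\text{so}\qquad|\omega|\le2|\dot v|/B^2.$$

The equations $\ddot z_1=\ddot z_2=0$ give

$$\ddot B=B\omega^2,\qquad\dot\omega=-2\dot B\omega/B,\qquad\ddot v=2i\omega\dot v+i\dot\omega v+\omega^2v.$$

Thus $|\ddot B|\le4|\dot v|^2/B^3$ and $|\ddot v|\le5|\dot v|^2/B^2+8|\dot v||\dot B|/B^3$. Since $\ddot m=0$, differentiating $H$ twice yields

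$$\ddot H\ge\Big(2-\frac C{A^2}\Big)|\dot v|^2-C|\dot v|\frac{|\dot B|}{B^3}+20A^4\frac{\dot B^2}{B^6},$$

with $C$ independent of $A$. For large $A$, this quadratic form in $(|\dot v|,|\dot B|/B^3)$ is nonnegative. So $H$ is convex along the geodesic, which proves the claim. Fix such an $A$.

Set $\kappa=\tau/G$ and $\delta=3G\varepsilon$, and define

$$K=\{\mathcal N_{\kappa x}:x\in\mathcal D\},\qquad\mu_0=\mathcal N_{\kappa x_0},\qquad x_0=((A,0),A,i).$$

Dilations preserve Assumption 3.1.

*One step.* Write $\mu_k=\mathcal N_{\kappa x_k}$ and $w_k=(0,\sigma_k)$. By (4), $x=x_{k+1}$ minimizes $F(x)=\frac12W_2(\mathcal N_{\hat x},\mathcal N_x)^2$ over $\mathcal D$, where

$$\hat x=(\hat m,\hat B,\hat v)=(1-\tau)x_k+((\delta,G\sigma_k),0,0).$$

In this part, assume $\delta\le1$, $\tau\le1/2$, and $\tau|x_k|\le1$. Comparison with $x_k$ and (14) give $W_2(\mathcal N_{\hat x},\mathcal N_x)\le G+2$. Hence $W_2(\mathcal N_{x_k},\mathcal N_x)\le2(G+2)$, and the quantity $S=m_1+B$ satisfies

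$$|S_{k+1}-S_k|\le3(G+2). \tag{16}$$

Since $(\partial_{m_1}+\partial_B)H=-4A^4/B^5\ne0$, there is a Lagrange multiplier $\lambda\ge0$, which vanishes unless $H(x)=1$. By (12), the equation $\nabla F+\lambda\nabla H=0$ reads

$$\begin{aligned}
m_1-\hat m_1+2\lambda a&=0,&\qquad B-\hat B\cos\gamma-2\lambda a-4\lambda A^4/B^5&=0,\\
m_2-\hat m_2+2\lambda b&=0,&v-\hat ve^{i\gamma}+2\lambda(u-b)&=0,
\end{aligned} \tag{17}$$

where $\gamma=\arg(B_kB_{k+1}+\bar v_kv_{k+1})$.

The pairing (13) shows that $|\nabla F|\le W_2(\mathcal N_{\hat x},\mathcal N_x)\le G+2$. Moreover, $|\nabla H|$ is bounded away from zero on $\{H=1\}$. Indeed, either $B\le2A$ and $4A^4/B^5\ge1/(8A)$, or $a^2+b^2+|u|^2\ge15/16$ and the partial gradient $2(a,b,u-b)$ is bounded away from zero. Hence $4\lambda A^4\le C_1$ for a constant $C_1$ depending only on $A$ and $G$.

Adding the equations in the first row of (17) and using $S_k>0$, we obtain

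$$S_{k+1}-S_k\le\delta+\frac{C_1}{B_{k+1}^5}-\frac{B_k}2(1-\cos\gamma). \tag{18}$$

We next locate $v_{k+1}$. The equation for $m_2$ gives $2\lambda\sigma_kb\ge G-4$. So $2\lambda\ge G-4$, $\sigma_kb>0$, and $H(x)=1$. The equation for $v$ then gives $|u-b|\le4/(G-4)$. Subtracting the equations in the first row of (17) gives

$$(1+4\lambda)a=(1-\tau)a_k+\delta+\hat B(1-\cos\gamma)-4\lambda A^4/B^5.$$

By (15), $|a|\le3/(G-4)+A^4/B^5$. Substituting these bounds into $H(x)=1$ gives $2b^2=1+O(1/G+A/B)$, with an absolute implied constant. We can therefore fix $G$ and $B_{\min}$ such that

$$B_{k+1}\ge B_{\min}\quad\Longrightarrow\quad\big|v_{k+1}-i-\sigma_k/\sqrt2\big|\le1/10. \tag{19}$$

*The barrier.* For $k\ge1$, let $I_k$ be the indicator of $\sigma_k\ne\sigma_{k-1}$. These are independent fair Bernoulli variables.

Let $N$ be large. Suppose that the previous part applies at steps $k-1$ and $k$, and that $S_k,S_{k+1}\in[N,3N]$. Since $|S-2B|\le1$ on $\mathcal D$, we have $B_k,B_{k+1}\in[N/3,2N]$. If $I_k=1$, then (19) gives $|\operatorname{Im}(\bar v_kv_{k+1})|\ge1$, and so $|\sin\gamma|\ge1/(5N^2)$. Using $1-\cos\gamma\ge\frac12\sin^2\gamma$, we get

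$$\frac{B_k}2(1-\cos\gamma)\ge\frac{I_k}{300N^3}.$$

Now define $N$ by $\delta=1/(2400N^3)$, so that $N$ is a constant multiple of $\varepsilon^{-1/3}$. For small $\varepsilon$ we have $C_1(3/N)^5\le\delta$, and (18) becomes

$$S_{k+1}-S_k\le2\delta(1-4I_k). \tag{20}$$

Let $k^*$ be the first index with $S_{k^*}>2N$. For $k<k^*$ we have $\tau|x_k|=O(\varepsilon^2N)\le1$, so the one-step estimates apply.

Suppose $k^*\le n$. Let $j$ be the smallest index such that $S_k\ge N$ for all $j\le k\le k^*$. Since $S_0=2A<N$, we have $j\ge1$. By (16), $S_j\le3N/2$ and $S_{k^*}\le3N$. Summing (20) over the $\ell=k^*-j$ steps from $j$ gives

$$\frac N2\le2\delta\Big(\ell-4\sum_{k=j}^{j+\ell-1}I_k\Big).$$

Hence $\ell\ge N/(4\delta)$ and the sum is at most $\ell/4$. For fixed $j$ and $\ell$, Hoeffding's inequality bounds the probability of the latter event by $e^{-\ell/8}$. A union bound gives

$$\mathbb P[k^*\le n]\le n\sum_{\ell\ge N/(4\delta)}e^{-\ell/8}\le9n\,e^{-N/(32\delta)}=9n\exp(-c\,\varepsilon^{-4/3})$$

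for an absolute constant $c>0$.

*The optimum.* For $x\in\mathcal D$, put $r=\kappa B$. We have

$$2J(\mathcal N_{\kappa x})=(r+\kappa a-3\varepsilon)^2+r^2+\kappa^2(m_2^2+|v|^2).$$

So $\sqrt{2J(\mathcal N_{\kappa x})}$ is within $3\kappa\le3\varepsilon^2$ of

$$\sqrt{(r-3\varepsilon)^2+r^2}=\sqrt{9\varepsilon^2/2+2(r-3\varepsilon/2)^2}.$$

The set $\mathcal D$ contains $((B,0),B,i)$ for every $B\ge A$, so $r=3\varepsilon/2$ is feasible. Consequently, $\mu^*$ has $r=3\varepsilon/2+o(\varepsilon)$, uniformly in $\tau\le\varepsilon^2$. For $k<k^*$, in contrast, $\kappa B_k=O(\varepsilon^{5/3})$. For small $\varepsilon$, (14) now gives $W_2(\mu_k,\mu^*)\ge\varepsilon$ for all $k<k^*$. Finally, $J(\mu_0)=O(\varepsilon^2)\le1$. ∎

### A.6 Proof of Corollary 4.2

If $\tau>\varepsilon^2$, take $K=\mathcal P_2(\mathbb R^2)$ and let $\mu_0$ be a Dirac measure at distance $1$ from $\theta^*$. The mean-square errors satisfy $e_0=1$ and $e_{k+1}=(1-\tau)^2e_k+\tau^2$. Hence $e_n\ge\tau/(2-\tau)>\varepsilon^2/2$ for all $n$, so we must have $\tau\le\varepsilon^2$.

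If in addition $n\le\frac1{18}\exp(c\,\varepsilon^{-4/3})$, Theorem 4.1 gives a problem with $\mathbb E\,W_2(\mu_n,\mu^*)^2\ge\varepsilon^2/2$, a contradiction. ∎

### A.7 Proof of Theorem 5.1

*Geometry.* Write $[m,x]=\frac12\delta_{m+x}+\frac12\delta_{m-x}$. Every coupling of two such measures is a mixture of the two matchings, so

$$W_2([m,x],[m',x'])^2=|m-m'|^2+\min_{\sigma=\pm1}|x-\sigma x'|^2. \tag{21}$$

We have $\nu_{p,q}=[m,x]$ with

$$(m,x)=p\,(-2,0,1,1)+q\,(1,1,0,2).$$

These two vectors are orthogonal and have squared length $6$.

The parameter $u=(p,q)$ ranges over the cone $\mathcal C$ generated by $(1,0)$ and $(-1,2)$. The corresponding vectors $x$ are $(1,1)$ and $(-1,3)$, whose inner product is positive. Hence $\sigma=1$ is the only optimal matching between points of $K\setminus\{\delta_0\}$. It follows that $W_2(\nu_u,\nu_{u'})=\sqrt6\,|u-u'|$ and that geodesics correspond to segments in $\mathcal C$. This gives Assumption 3.1. The other two assumptions are immediate, with $s^2=\mathbb E\eta_k^2$.

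Since $J(\nu_{p,q})=3(p^2+q^2)+2p+1$, the minimizer is $u^*=(-1,2)/15$. For $p>0$, we get $W_2(\nu_{p,0},\mu^*)^2\ge6|u^*|^2=2/15$.

*One step.* For $u\ne0$, the atom $m+x$ lies above the horizontal axis and $m-x$ lies below it. The gradient step thus produces $[m',x']$ with

$$m'=(1-\tau)m+\tau(1,-1),\qquad x'=(1-\tau)x-\tau(\eta,0).$$

By (21), its squared distance to $\nu_{u'}$ is

$$|m'|^2+|x'|^2+6\min_{\sigma=\pm1}\big(|u'|^2-2z_\sigma^\top u'\big),$$

where $z_\sigma=(p_\sigma,q_\sigma)$ is given by

$$6p_\sigma=(1-\tau)(4p-2q)-2\tau+\sigma\big(2(1-\tau)(p+q)-\tau\eta\big),$$

$$q_+=(1-\tau)q,\qquad q_-=-(1-\tau)(2p+q)/3\le0.$$

Let $\Pi$ be the Euclidean projection onto $\mathcal C$. The minimum of $|u'|^2-2z^\top u'$ over $\mathcal C$ is $-|\Pi z|^2$. So the next state is the longer of $\Pi z_+$ and $\Pi z_-$. From the generators of $\mathcal C$, we have

$$\begin{aligned}
\Pi(p',q')&=(p',0)&&\text{if }p'\ge0\ge q',\\
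|\Pi(p',q')|&\le|p'|/\sqrt5+\max\{q',0\}&&\text{if }p'\le0.
\end{aligned} \tag{22}$$

*Part 1).* Let $q=0$ and $p>0$. Then $q_\pm\le0$, and the two values of $6p_\sigma$ are $D\pm E$, where

$$D=4(1-\tau)p-2\tau,\qquad E=|2(1-\tau)p-\tau\eta|\ge6\tau-2(1-\tau)p.$$

Thus $D+E>0$ and $3D+E>0$. If $D-E\ge0$, both candidates have second coordinate zero, and the longer one is nonzero. Otherwise, by (22), the candidate corresponding to $D-E$ has length at most

$$\frac{E-D}{6\sqrt5}<\frac{E-D}{12}<\frac{D+E}6.$$

In both cases the next state is $((D+E)/6,0)$, so the next measure lies in $K_0$.

*Part 2).* Fix $\tau$ and $M\ge1$. Uniformly over $0<|u|\le M$, as $\eta\to+\infty$ we have

$$p_-=\tau\eta/6+O(1),\qquad p_+=-\tau\eta/6+O(1),\qquad q_+=O(1).$$

By (22), the next measure lies in $K_0$ once $\eta$ exceeds a threshold depending only on $M$ and $\tau$. This event has positive probability.

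For $k\ge1$, write $\mu_k=\nu_{u_k}$. Since $\delta_0\in K$, we have $\mathbb E|u_1|<\infty$. Since $\sqrt6\,|\Pi z_\sigma|\le|(m',x')|$,

$$\sqrt6\,|u_{k+1}|\le(1-\tau)\sqrt6\,|u_k|+\tau(\sqrt2+|\eta_k|).$$

Hence $\sup_k\mathbb E|u_k|<\infty$, and Fatou's lemma gives $\liminf_k|u_k|<\infty$ almost surely. The state $u=0$ is always followed by $\tau u^*\ne0$. So, almost surely, there is an integer $M$ with $0<|u_k|\le M$ infinitely often. By the conditional Borel–Cantelli lemma, applied to each $M$, the iterates reach $K_0$ almost surely. By part 1), they stay there. ∎
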